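# When and by how much wireless queues gain from motion: workload ordering at all speeds for monotone path loss and rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a queue whose service rate is a function of its SINR in a planar Poisson field of independently moving interferers. Ramesan and Baccelli stated that the workload decreases in the increasing convex order when the speed is raised by a rational factor. We show that this is false for general path-loss and rate functions. We prove a stronger statement when received power is nonincreasing in distance and the rate is nondecreasing in the SINR. Any change of mobility model that stretches all distances along each trajectory then decreases the workload and the finite-buffer loss in the increasing convex order. For stationary stable queues it also decreases the delay in that order. This covers all real speeds and shows that straight-line motion is optimal under a speed limit. For a stable queue with i.i.d. finite-variance arrivals, finite coherence time and a mildly regular rate function, we also find the size of the gain. As the speed $v$ tends to zero, the mean workload is asymptotic to a constant times $1/v$ for straight-line motion, and to a constant times $1/v^2$ for random waypoint and Brownian motion.

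**Index Terms.** Mobility, queues in random environments, stochastic geometry, supermodular order, increasing convex order, Kneser–Poulsen inequality.

## I. Introduction

Independent motion of Poisson interferers leaves the law of the SINR at any one instant unchanged. It does change how long a bad configuration lasts, and a queue is sensitive to that duration. It is therefore natural to ask which changes of motion shorten the queue, and by how much.

Ramesan and Baccelli [1] introduced a model for this question. Their main comparison result [1, Theorem IV.6] states that, along integer multiples of a base speed, the workload decreases in the increasing convex order. They also observed in simulations that straight-line motion outperforms random waypoint motion, which in turn outperforms Brownian motion.

Their argument treats a higher speed as a faster clock. It relies on the assertion, in the proof of [1, Lemma IV.4], that $\mathbb E[Z_i\mid Z_1+\dots+Z_n]$ does not depend on $i$ for a stationary sequence. This is true for exchangeable sequences, but not for stationary ones in general. We will see that the theorem itself fails under its stated hypotheses.

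We use a different mechanism. A faster interferer occupies positions that are farther apart. When the path-loss and rate functions are monotone, as in all the examples of [1], this fact orders the queues. It also allows us to compare trajectories of different shapes.

### A. Related Work

Whether a faster environment shortens a queue is a question that goes back to Ross [2]. Positive answers are known under dependence assumptions on the environment [3]–[5]; see also [6]. We follow Bäuerle and Rolski [4] in passing from a supermodular ordering of the environment to an ordering of workloads. Their environments are stochastically monotone Markov chains, whereas the interference here is generally not Markov. Shmalo [7] recently disproved Ross's second conjecture for general modulated arrivals, so some structure is needed.

In wireless networks, two-time interference correlations under mobility are computed in [8], [9] and [1, Section V]. Błaszczyszyn and Yogeshwaran [10] order shot-noise fields by comparing the underlying point processes. In our setting the point process has the same law at each instant in both systems, and the workload depends on the joint law at all instants.

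Our geometric tool comes from Bezdek and Connelly's proof of the planar Kneser–Poulsen conjecture [11], which combines a lift to four dimensions with a derivative formula of Csikós [12]. Lemma III.2 is a functional form of that argument, and its method is theirs. Related extensions concern weighted unions and intersections of balls [13] and convex integrals of Gaussian mixtures [14]. Supermodular integrands are also familiar from rearrangement inequalities [15]. Finally, the fluid approximation of a queue in a slow environment, used in Section V, is a classical idea [16].

### B. Contributions

The first two results assume monotone path-loss and rate functions.

1. **Ordering (Theorem IV.3).** Stretching the trajectories decreases the workload and the finite-buffer loss in the increasing convex order, for any arrival sequence independent of the network. In the stationary stable case it orders the delay distribution, where [1] considers only the mean. Corollary IV.3.1 gives the ordering for all real speeds. Corollary IV.3.2 shows that straight lines are optimal under a speed limit.

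2. **Size of the gain (Theorem V.2).** Under the additional assumptions (B1)–(B3) on arrivals, fading and rate, the mean workload is finite at every positive speed for the three mobility models of [1]. We determine its exact low-speed asymptotics in each of them.

3. **Counterexamples (Proposition VI.1).** Neither monotonicity assumption can be dropped, even for straight-line motion. Stretching cannot be replaced by acceleration of time.

Section II sets up the model. Section III orders the interference, and Section IV orders the queues. Section V treats low speeds, and Section VI gives the counterexamples.

## II. Model

We use the model of [1]. A receiver is at the origin, and its transmitter is at distance $R>0$. Let $\{x_j\}_{j\ge1}$ be a Poisson process of intensity $\Lambda>0$ on $\mathbb R^2$. At time $t\in\mathbb R$, interferer $j$ is at $x_j+X_j(t)$, where the $X_j$ are copies of a continuous random trajectory $X$.

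The fading processes $F_j$ of the interferers are copies of a process $F$, and the signal has fading $F_0$. Both $F$ and $F_0$ are nonnegative, measurable and stationary. The points, trajectories and fading processes are all independent. We call $(X,F,F_0)$ an *environment*.

With noise power $\gamma\ge0$, the interference and the service rate are
$$
I(t)=\sum_{j\ge1}F_j(t)\,l(|x_j+X_j(t)|),\qquad s(t)=\psi(F_0(t),I(t)),\qquad \psi(f,u)=\varphi\Big(\frac{l(R)f}{u+\gamma}\Big),
$$
where $0/0=0$. Except in the counterexamples, we assume the following.

- **(A1)** The function $l\ge0$ is nonincreasing and finite on $(0,\infty)$. The function $\tilde l(r)=\mathbb E\min\{1,F(0)l(r)\}$ satisfies $\int_0^\infty r\,\tilde l(r)\,dr<\infty$.
- **(A2)** The function $\varphi:[0,\infty]\to[0,\infty]$ is nondecreasing, and $\mathbb E s(0)<\infty$.

By the displacement theorem, the laws of $I(t)$ and $s(t)$ depend neither on $t$ nor on $X$. By (A1), $I(t)$ is a.s. finite. By (A2), $s$ is a.s. locally integrable.

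If $X$ has stationary increments, then $s$ is stationary. Indeed, the points $x_j+X_j(h)$, marked by $X_j(h+\cdot)-X_j(h)$ and $F_j(h+\cdot)$, form a Poisson process whose intensity does not depend on $h$.

Motion *at speed $v$* means that the trajectory is $vX$. The three models of [1] correspond to the following choices, each with $X(0)=0$.

- *Random direction (RD):* $X(t)=te$, with $e$ a uniform unit vector.
- *Random waypoint (RWP):* $X$ has unit speed and takes a new independent uniform direction every $\Delta_p$ time units. We give the turning times a uniform phase, so that the increments are stationary.
- *Brownian motion (BM):* $X$ is a two-sided standard planar Brownian motion.

### A. Queueing model

Slots have length $\delta$. The amounts $A(n)\in[0,\infty)$ arriving in the slots $n\in\mathbb Z$ are independent of the network and otherwise arbitrary. Slot $n$ offers service $V(n)=\int_{n\delta}^{(n+1)\delta}s(t)\,dt$. Put $\xi_n=A(n)-V(n)$.

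*Workload.* By Lindley's recursion, a queue started empty at slot $m$ has, at the start of slot $n$, the workload
$$
W_{m,n}=\max_{m\le k\le n}\ \sum_{j=k}^{n-1}\xi_j. \tag{1}
$$
This increases to a limit $W_{-\infty,n}$ as $m\to-\infty$. We write $W_\infty=W_{-\infty,0}$, which is the steady-state workload in the stationary case.

*Loss.* A buffer of size $b$ has content $Q_0=0$ and $Q_{n+1}=\min\{b,(Q_n+\xi_n)^+\}$. The amount lost in the first $n$ slots is $L_n=\sum_{k=0}^{n-1}(Q_k+\xi_k-b)^+$.

*Delay.* Suppose that $(A,V)$ is stationary, $\lambda=\mathbb EA(0)\in(0,\infty)$, and $W_\infty<\infty$ a.s. Data are served as a fluid in order of arrival. Let $B(m,n)$ be the part of $A(m)$ still present in $W_{-\infty,n}$. The delay $D$ of a typical bit, counted in slots, is defined by
$$
\mathbb P(D\ge i)=\mathbb EB(0,i)/\lambda,\qquad i\ge1.
$$

## III. Stretching Trajectories Weakens Dependence

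A function $H$ is *supermodular* if $H(u\vee w)+H(u\wedge w)\ge H(u)+H(w)$, where maxima and minima are taken coordinatewise. Supermodularity is preserved by composition with coordinate maps that are all nondecreasing or all nonincreasing.

**Definition III.1 (Supermodular order).** For random vectors in $[0,\infty)^n$, write $U'\le_{sm}U$ if $\mathbb EH(U')\le\mathbb EH(U)$ for every bounded continuous supermodular $H$. For processes, require this at every finite set of times.

We use three standard properties; see [17] for background.

- **(P1)** The order passes to almost sure limits, by bounded convergence.
- **(P2)** Ordered vectors have the same one-dimensional marginals, since a function of one coordinate and its negative are both supermodular.
- **(P3)** The order is preserved by coordinate maps that are all nondecreasing or all nonincreasing, provided the images are a.s. finite. This is immediate for continuous maps. A general monotone map is a limit in probability, under the common marginal, of continuous monotone maps.

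We first consider a single interferer with fixed trajectory and fading.

**Lemma III.2.** *Let $p_1,\dots,p_n,q_1,\dots,q_n\in\mathbb R^2$ satisfy $|p_i-p_j|\le|q_i-q_j|$ for all $i,j$. Let $g_i:[0,\infty)\to[0,\infty)$ be nonincreasing with bounded support. If $H$ is bounded, continuous and supermodular, and $H(0)=0$, then*
$$
\int_{\mathbb R^2}H\big((g_i(|x-q_i|))_{i\le n}\big)\,dx\le\int_{\mathbb R^2}H\big((g_i(|x-p_i|))_{i\le n}\big)\,dx.
$$

*Proof.* For $u\in\mathbb R^n$, set $G(u)=H\big((g_i(\sqrt{u_i^+}))_i\big)$. This function is bounded and supermodular, and it vanishes when $\min_i u_i$ is large. Convolution with a compactly supported mollifier preserves these properties. Each $g_i$ has countably many discontinuities, so $G$ is continuous at $(|x-p_i|^2)_i$ and at $(|x-q_i|^2)_i$ for almost every $x$. By dominated convergence, it suffices to compare the two integrals for smooth $G$. Writing subscripts for partial derivatives, we then have $G_{ij}\ge0$ for $i\ne j$.

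For $\alpha\in[0,1]$ and $x\in\mathbb R^4$, define
$$
z_i=(\sqrt{1-\alpha}\,p_i,\ \sqrt\alpha\,q_i),\qquad u_i=|x-z_i|^2,\qquad J(\alpha)=-\frac1\pi\int_{\mathbb R^4}\sum_jG_j(u)\,dx.
$$
The integrand is supported in a fixed compact set. Hence $J$ is continuous on $[0,1]$ and differentiable on $(0,1)$.

At $\alpha=0$, write $x=(y,w)\in\mathbb R^2\times\mathbb R^2$, so that $u_i=|y-p_i|^2+|w|^2$. Polar coordinates in $w$ give
$$
J(0)=-\int_{\mathbb R^2}\int_0^\infty\frac{d}{dr}G\big((|y-p_i|^2+r)_i\big)\,dr\,dy=\int_{\mathbb R^2}G\big((|y-p_i|^2)_i\big)\,dy.
$$
Likewise, $J(1)$ is the same integral with the points $q_i$.

For $0<\alpha<1$, with a dot denoting $d/d\alpha$,
$$
\dot J=\frac2\pi\sum_{i,j}\int G_{ij}(u)\,(x-z_i)\cdot\dot z_i\,dx.
$$
For each $i$ we also have
$$
0=\int\nabla_x[G_i(u)]\,dx=2\sum_j\int G_{ij}(u)(x-z_j)\,dx.
$$
Put $w_{ij}=w_{ji}=\int G_{ij}(u)\,dx$. Combining the two identities yields
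$$
\dot J=\frac2\pi\sum_{i,j}w_{ij}(z_j-z_i)\cdot\dot z_i
=-\frac1\pi\sum_{i<j}w_{ij}\,\frac{d}{d\alpha}|z_i-z_j|^2 .
$$
Here $w_{ij}\ge0$ for $i<j$, and the last derivative equals $|q_i-q_j|^2-|p_i-p_j|^2\ge0$. Thus $J(1)\le J(0)$. ∎

**Definition III.3.** The environment $(X',F',F_0')$ is *more mobile* than $(X,F,F_0)$ if both of the following hold.

1. The trajectories can be coupled so that, almost surely,
$$
|X'(t)-X'(u)|\ge|X(t)-X(u)|\qquad\text{for all }t,u. \tag{2}
$$
2. $F'\le_{sm}F$ and $F_0'\le_{sm}F_0$.

The second condition holds when the fading laws are unchanged. It also allows fading to become less dependent as mobility grows. Throughout, primes mark quantities of the more mobile environment. All other parameters, including the law of the arrivals, are shared.

**Theorem III.4.** *Under (A1) and (A2), a more mobile environment satisfies $I'\le_{sm}I$ and $s'\le_{sm}s$.*

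*Proof.* Fix $t_1,\dots,t_n$. First suppose that $l$ is bounded and vanishes beyond $r_0$. Let $\nu$ be the intensity measure of the nonzero vectors among
$$
\big(F_j(t_i)\,l(|x_j+X_j(t_i)|)\big)_{i\le n},\qquad j\ge1.
$$
Its mass is at most $c=\Lambda n\pi r_0^2$. For $H$ as in Lemma III.2,
$$
\int H\,d\nu=\Lambda\,\mathbb E\int_{\mathbb R^2}H\big((F(t_i)\,l(|x+X(t_i)|))_i\big)\,dx.
$$
Replacing $X$ by $X'$ does not increase the right side. To see this, condition on the fading and the coupled trajectories, and apply the lemma with $g_i=F(t_i)l$, $p_i=-X(t_i)$ and $q_i=-X'(t_i)$. Replacing $F$ by $F'$ next does not increase it either, by (P3) for fixed $x$ and $X'$. Hence $\int H\,d\nu'\le\int H\,d\nu$.

Add atoms at zero to bring the masses of $\nu$ and $\nu'$ up to $c$, and divide by $c$. The resulting probability laws are ordered by $\le_{sm}$. The vectors $(I(t_i))_i$ and $(I'(t_i))_i$ are distributed as sums of a Poisson$(c)$ number of independent samples from these laws. Translates of supermodular functions are supermodular, so we may replace the summands one at a time. This proves the ordering for such $l$.

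For general $l$, apply this to $\min\{l,k\}\mathbf 1_{[0,k]}$, let $k\to\infty$, and use (P1).

Finally, $\psi$ is nondecreasing in its first argument and nonincreasing in its second. Applying (P3) conditionally on $I'$, and then conditionally on $F_0$, gives
$$
\psi(F_0',I')\le_{sm}\psi(F_0,I')\le_{sm}\psi(F_0,I).\qquad∎
$$

## IV. Mobility Orders Workloads, Losses and Delays

**Definition IV.1 (Increasing convex order).** For random variables in $[0,\infty]$, write $U'\le_{icx}U$ if $\mathbb E(U'-a)^+\le\mathbb E(U-a)^+$ for all $a\ge0$. Equivalently, $\mathbb Ef(U')\le\mathbb Ef(U)$ for all nondecreasing convex $f$. Infinite expectations are allowed.

The next lemma handles workload and loss together. It uses Topkis's principle that maximization over a lattice preserves supermodularity [18].

**Lemma IV.2.** *Let $\mathcal Z\subset\{0,1\}^n$ contain $0$ and be closed under $\vee$ and $\wedge$. Let $c:\mathcal Z\to\mathbb R$ satisfy $c(0)=0$, with $-c$ supermodular. For any $n$ slots, indexed by $k$, put*
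$$
\Psi=\max_{z\in\mathcal Z}\Big\{\sum_kz_k\xi_k-c(z)\Big\}.
$$
*If $s'\le_{sm}s$, then $\Psi'\le_{icx}\Psi$.*

*Proof.* Condition on the arrivals. For a nonnegative array $y=(y_{k,i})$ with $1\le i\le N$, define
$$
\Psi_N(y)=\max_{z\in\mathcal Z}\Big\{\sum_kz_k\Big(A(k)-\frac\delta N\sum_{i=1}^Ny_{k,i}\Big)-c(z)\Big\}.
$$
This function is continuous and nonincreasing. It lies between $0$ and $\sum_kA(k)-\min c$.

Let $z,\hat z$ be maximizers at $y,\hat y$. For each $k$ and $i$,
$$
(z_k\vee\hat z_k)(y_{k,i}\wedge\hat y_{k,i})+(z_k\wedge\hat z_k)(y_{k,i}\vee\hat y_{k,i})\le z_ky_{k,i}+\hat z_k\hat y_{k,i}.
$$
Using $z\vee\hat z$ at $y\wedge\hat y$, and $z\wedge\hat z$ at $y\vee\hat y$, therefore shows that $\Psi_N$ is supermodular.

The function $(\Psi_N-a)^+$ is also supermodular. If both $\Psi_N(y)$ and $\Psi_N(\hat y)$ exceed $a$, the required inequality follows from that for $\Psi_N$. Otherwise it follows from $\Psi_N(y\wedge\hat y)\ge\max\{\Psi_N(y),\Psi_N(\hat y)\}$.

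Choose times $t_{k,i}$ uniformly in slot $k$, independently of each other and of everything else. Conditioning on these times gives
$$
\mathbb E\big(\Psi_N((s'(t_{k,i})))-a\big)^+\le\mathbb E\big(\Psi_N((s(t_{k,i})))-a\big)^+.
$$
By the strong law, applied conditionally on the service path, $(\delta/N)\sum_is(t_{k,i})\to V(k)$ a.s. The same holds for $s'$. Let $N\to\infty$ by bounded convergence, and then average over the arrivals. ∎

We can now prove the main result.

**Theorem IV.3.** *Assume (A1) and (A2), and let the primed environment be more mobile than the unprimed one.*

*(a) For all $-\infty\le m\le n<\infty$, we have $W'_{m,n}\le_{icx}W_{m,n}$. In particular, $W'_\infty\le_{icx}W_\infty$.*

*(b) For every buffer size and every $n$, we have $L'_n\le_{icx}L_n$.*

*(c) Suppose that $X$ and $X'$ have stationary increments, that $A$ is stationary with $0<\lambda<\infty$, and that $W_\infty$ and $W'_\infty$ are a.s. finite. Then $D'\le_{icx}D$.*

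*Proof.* Theorem III.4 gives $s'\le_{sm}s$.

(a) For finite $m$, formula (1) has the form in Lemma IV.2, with $c=0$ and $\mathcal Z$ the set of nondecreasing binary sequences. Monotone convergence gives the case $m=-\infty$.

(b) Take $\mathcal Z=\{0,1\}^n$ and
$$
c(z)=b\sum_{k=0}^{n-1}z_k(1-z_{k-1}),\qquad z_{-1}=0.
$$
Then $-c$ is supermodular. It remains to identify the maximum in Lemma IV.2 with $L_n$.

Call this maximum $\alpha_n$. Let $\beta_n$ be the maximum when $b(1-z_{n-1})$ is also subtracted from the objective. Then $\alpha_0=0$ and $\beta_0=-b$. Separating the cases $z_n=0$ and $z_n=1$ gives
$$
\alpha_{n+1}=\max\{\alpha_n,\ \beta_n+\xi_n\},\qquad\beta_{n+1}=\max\{\alpha_n-b,\ \beta_n+\xi_n\}.
$$
Suppose that $\alpha_n=L_n$ and $\beta_n=L_n+Q_n-b$, as holds for $n=0$. Then
$$
\alpha_{n+1}=L_n+(Q_n+\xi_n-b)^+=L_{n+1},
$$
$$
\beta_{n+1}=L_n+(Q_n+\xi_n)^+-b=L_{n+1}+Q_{n+1}-b.
$$
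The identification follows by induction.

(c) Fix an integer $k\ge0$. The data that arrived before slot $0$ and remain at the start of slot $k$ amount to
$$
\sum_{m<0}B(m,k)=\Big(W_{-\infty,0}-\sum_{j=0}^{k-1}V(j)\Big)^+.
$$
By stationarity, the left side has mean $\lambda\sum_{i>k}\mathbb P(D\ge i)=\lambda\,\mathbb E(D-k)^+$. The right side is $W_{-\infty,k}$ for the arrival sequence $A(j)\mathbf 1\{j<0\}$. Part (a) applies to this sequence and gives $\mathbb E(D'-k)^+\le\mathbb E(D-k)^+$. Since delays are integers, linear interpolation extends the inequality to all real $k\ge0$. ∎

In the two corollaries, (A1) and (A2) hold and the fading laws are fixed. The statements about delay assume the conditions of part (c).

**Corollary IV.3.1 (All speeds).** *For every trajectory law and all real $0\le v\le v'$, the workload, loss and delay at speed $v'$ are at most those at speed $v$ in the increasing convex order.*

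*Proof.* The pair $vX$, $v'X$ satisfies (2). ∎

**Corollary IV.3.2 (Straight lines are optimal).** *Among all trajectory laws with $|X(t)-X(u)|\le v|t-u|$ for all $t,u$, the RD model at speed $v$ minimizes the workload, loss and delay in the increasing convex order.*

*Proof.* For the RD model, $|X'(t)-X'(u)|=v|t-u|$. ∎

### A. Discussion

Corollary IV.3.2 proves, at every speed and load, the comparison between RD and RWP that was observed in the simulations of [1]. It does not depend on how the turning times or angles are chosen.

Corollary IV.3.1 does not require the fading to accelerate with the interferers, as a change of clock would. Its workload and loss statements also hold for an independently moving receiver whose trajectory $vX_0$ is scaled along with the others, with the link distance kept at $R$. To see this, condition on $X_0$ and apply the corollary to $X-X_0$.

## V. Low Speeds Separate the Mobility Models

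An ordering does not say how large the gain is, or whether the means being compared are finite. We answer both questions for RD, RWP and BM under the following additional assumptions.

- **(B1)** The arrivals are i.i.d. with finite variance, and $0<\lambda<\delta\,\mathbb Es(0)$.
- **(B2)** The fading laws do not depend on $v$, and $\mathbb P(F(0)>0)>0$. There is a coherence time $\tau_c<\infty$: for each $t$, the past of each fading process up to $t$ is independent of its future from $t+\tau_c$.
- **(B3)** The function $\varphi$ is left-continuous on $(0,\infty]$, and $\varphi(0+)=0$.

Assumption (B3) holds for the Shannon, truncated Shannon and threshold rates of [1].

Let $\mathcal G$ be the $\sigma$-field generated by the points and trajectories. Then $r(t)=\mathbb E[s(t)\mid\mathcal G]$ is the rate averaged over the fading. Define
$$
m=\mathbb E\sup_{t\ge0}\Big(\frac\lambda\delta\,t-\int_{-t}^0r(u)\,du\Big). \tag{3}
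$$
We write $m_{\rm RD}$ and $m_{\rm BM}$ for its values in the RD and BM models at speed $1$.

For each model we introduce a time scale and a rescaled trajectory:
$$
\tau=\frac1v\ \ \text{(RD)},\qquad\tau=\frac2{\Delta_pv^2}\ \ \text{(RWP)},\qquad\tau=\frac1{v^2}\ \ \text{(BM)},\qquad Y_v(t)=vX(\tau t).
$$
As $v\to0$, $Y_v$ converges in law, locally uniformly, to a process $Y_0$. For RD and BM, the law of $Y_v$ is that of $X$. For RWP, Donsker's theorem shows that $Y_0$ is standard planar Brownian motion.

We also need regularized rates. For $K\ge1$, let
$$
\psi_K(f,u)=\inf_{w\ge0}\big\{\min(\psi(f,w),K)+K|u-w|\big\},
$$
and put $\psi_\infty=\psi$. For finite $K$,
$$
0\le\psi_K\le K,\qquad|\psi_K(f,u)-\psi_K(f,u')|\le K\min\{1,|u-u'|\}. \tag{4}
$$
By (B3), $\psi(f,\cdot)$ is lower semicontinuous, so $\psi_K\uparrow\psi$.

Let $r_v^K(t)$ be the fading-averaged rate obtained from $\psi_K$ and trajectories distributed as $Y_v$, for $0\le v\le1$. Its mean $\bar r_K$ depends neither on $v$ nor on $t$, and $\bar r_K\uparrow\bar r_\infty=\mathbb Es(0)$.

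**Lemma V.1.** *If $K<\infty$ and $0<a<\bar r_K$, then in each of the three models*
$$
\lim_{T\to\infty}\ \sup_{0\le v\le1}\ \mathbb E\sup_{t\ge T}\Big(at-\int_{-t}^0r_v^K(u)\,du\Big)^+=0.
$$

The proof is in Appendix A.

**Theorem V.2.** *Assume (A1), (A2) and (B1)–(B3). Then $m_{\rm RD}$ and $m_{\rm BM}$ are positive and finite. In each of the three models, $\mathbb EW_\infty$ is finite and nonincreasing in $v>0$. As $v\to0$,*
$$
\mathbb EW_\infty^{\rm RD}\sim\frac{m_{\rm RD}}{v},\qquad
\mathbb EW_\infty^{\rm RWP}\sim\frac{2m_{\rm BM}}{\Delta_pv^2},\qquad
\mathbb EW_\infty^{\rm BM}\sim\frac{m_{\rm BM}}{v^2}.
$$

*Proof.* Put $a_0=\lambda/\delta$ and
$$
m_v^K(a)=\mathbb E\sup_{t\ge0}\Big(at-\int_{-t}^0r_v^K(u)\,du\Big).
$$
The constant $m_0^\infty(a_0)$ equals $m_{\rm RD}$ for RD, and $m_{\rm BM}$ for the other two models. We show that $\mathbb EW_\infty/\tau$ converges to it.

*Step 1: comparison with a fluid queue.* We claim that for $0<v\le1$, $K<\infty$ and $\varepsilon>0$,
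$$
\tau\,m_v^\infty(a_0)-\lambda\ \le\ \mathbb EW_\infty\ \le\ \tau\,m_v^K(a_0+2\varepsilon/\delta)+C_{K,\varepsilon}, \tag{5}
$$
where $C_{K,\varepsilon}<\infty$ does not depend on $v$.

Let $V^K(j)\le V(j)$ be the slot service obtained from $\psi_K$, and let $\bar V^K(j)=\mathbb E[V^K(j)\mid\mathcal G]$. In this step, all sums run over $-k\le j\le-1$. Since the fading is stationary,
$$
\sum\bar V^K(j)=\tau\int_{-k\delta/\tau}^0r_v^K(u)\,du,
$$
and this holds also for $K=\infty$.

Conditional Jensen gives $\mathbb EW_\infty\ge\mathbb E\sup_k\sum(\lambda-\bar V^\infty(j))$. Rounding a real time down to a slot boundary loses at most $\lambda$. This proves the lower bound.

For the upper bound, write
$$
W_\infty\le\sup_k\sum\big(\lambda+2\varepsilon-\bar V^K(j)\big)+\sup_k\sum\big(A(j)-\lambda-\varepsilon\big)+\sup_k(N_k-\varepsilon k),
$$
where $N_k=\sum(\bar V^K(j)-V^K(j))$. The first term has mean at most $\tau m_v^K(a_0+2\varepsilon/\delta)$. The second is the maximum of a random walk with drift $-\varepsilon$. By Kingman's bound [19], its mean is at most $\operatorname{Var}A(0)/(2\varepsilon)$.

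For the third term, choose an integer $q\ge1+\tau_c/\delta$. Given $\mathcal G$, the variables $V^K(j)\in[0,K\delta]$ are independent within each residue class modulo $q$. Hoeffding's inequality in each class gives, for $y>0$,
$$
\mathbb P(N_k>y)\le q\exp\Big(-\frac{2y^2}{kq^2K^2\delta^2}\Big).
$$
Hence $\sum_{k\ge1}\mathbb E(N_k-\varepsilon k)^+$ is bounded independently of $v$. This proves (5).

*Step 2: convergence of the rates.* Take any sequence $v\to0$. By Skorokhod's representation theorem, we may couple the trajectories so that $Y_v\to Y_0$ locally uniformly a.s. Attach independent copies of this coupling to the points $x_j$. By (4) and Campbell's formula, for finite $K$,
$$
\mathbb E|r_v^K(t)-r_0^K(t)|\le K\Lambda\,\mathbb E\,\omega(Y_v(t)-Y_0(t)),
$$
where
$$
\omega(h)=\mathbb E\int_{\mathbb R^2}\min\big\{1,\ F(0)\,\big|l(|x+h|)-l(|x|)\big|\big\}\,dx.
$$
By (A1), $\omega$ is bounded. Also, $\omega(h)\to0$ as $h\to0$ by dominated convergence. Indeed, $l$ is continuous almost everywhere, and for $|h|\le1$ and $|x|\ge2$ the integrand is at most $\min\{1,F(0)l(|x|/2)\}$.

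Since $\mathbb E|r_v^\infty(t)-r_v^K(t)|=\bar r_\infty-\bar r_K$ for all $v$ and $t$, it follows that for each $T$,
$$
\int_{-T}^0\mathbb E|r_v^K(t)-r_0^\infty(t)|\,dt\longrightarrow0\qquad\text{as }(v,K)\to(0,\infty). \tag{6}
$$
The value $K=\infty$ is allowed here.

*Step 3: convergence of the suprema.* Choose $a_1>a_0$ and $K_1<\infty$ with $a_1<\bar r_{K_1}$. Lemma V.1 for this pair controls the contribution of $t\ge T$ to $m_v^K(a)$, uniformly over $v\in[0,1]$, $K_1\le K\le\infty$ and $a\le a_1$. In particular, all these means are finite.

The expected suprema over $t\le T$ in $m_v^K(a)$ and $m_0^\infty(a_0)$ differ by at most $T|a-a_0|$ plus the integral in (6). Therefore
$$
m_v^K(a)\to m_0^\infty(a_0)\qquad\text{as }(v,K,a)\to(0,\infty,a_0).
$$
Divide (5) by $\tau$. Let $v\to0$, and then let $K\to\infty$ and $\varepsilon\to0$. This gives $\mathbb EW_\infty/\tau\to m_0^\infty(a_0)$.

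The upper bound in (5) also gives finiteness for $v\le1$. Corollary IV.3.1 gives monotonicity, and hence finiteness for every $v>0$.

*Step 4: positivity.* By (B1) and (B3), $l(R)>0$. For small $t_0>0$, the set of marked points $(x,Y_0)$ that stay within distance $R$ of the origin during $[-t_0,0]$ has positive finite intensity. Add to the Poisson process $N$ independent points drawn from the normalized intensity on this set. The new law is absolutely continuous with respect to the old one.

Under the new law, the mean rate at each time in $[-t_0,0]$ is at most
$$
\mathbb E\,\psi\big(F_0(0),\ I(0)+l(R)(\hat F_1+\dots+\hat F_N)\big),
$$
where the $\hat F_i$ are independent copies of $F(0)$. By (B2), (B3) and dominated convergence, this tends to zero as $N\to\infty$. For large $N$, the event $\int_{-t_0}^0r_0^\infty(u)\,du<a_0t_0$ thus has positive probability under the new law, and so under the old one. Hence $m_0^\infty(a_0)>0$. ∎

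### A. Discussion

As $v\to0$, doubling the speed halves the mean workload for RD and divides it by four for RWP and BM. The ratio of the RWP workload to the RD workload grows like $1/v$, so the advantage in Corollary IV.3.2 is unbounded. The same statements hold for the mean delay, since $\lambda\,\mathbb ED=\mathbb EW_\infty$.

The simulations in [1] calibrate Brownian motion to have mean displacement $v\Delta$ in a time step $\Delta$. In our notation this is BM at speed $v\sqrt{2\Delta/\pi}$. With that calibration, the ratio of the BM workload to the RWP workload tends to $\pi\Delta_p/(4\Delta)$. If $\Delta_p>4\Delta/\pi$, Theorem V.2 therefore gives the full ranking RD < RWP < BM reported there, at all sufficiently small speeds.

## VI. Without Monotonicity or Stretching, Speed Can Hurt

The results above assume more about $l$ and $\varphi$ than [1] does, and they concern stretching rather than acceleration of time. The following examples show why.

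In each example, $\delta=\gamma=l(R)=1$ and $F=F_0\equiv1$. One unit of data arrives every second slot, with uniformly random parity. These arrivals are stationary and ergodic.

**Proposition VI.1.** *In each of the following cases there are an intensity $\Lambda$, a bounded compactly supported $l$, a bounded $\varphi$ with $\varphi(0)=0$, and speeds $0<v<v'$ with rational ratio, for which $W'_\infty\le_{icx}W_\infty$ fails.*

*(a) The motion is RD and $\varphi$ is nondecreasing.*

*(b) The motion is RD and $l$ is nonincreasing.*

*(c) Both (A1) and (A2) hold, and the interferers travel around circles of radius one with angular velocities $v$ and $v'$, respectively.*

*In cases (a) and (b), even $\mathbb EW'_\infty>\mathbb EW_\infty$.*

The proof is in Appendix B. Cases (a) and (b) satisfy the stated hypotheses of [1, Theorem IV.6]. Case (c) contradicts the extension to arbitrary time-accelerated motion asserted in [1, Section IV-A].

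## VII. Conclusion

For Poisson interferers and monotone path-loss and rate functions, stretching the trajectories orders workloads, losses and stationary delays. This gives monotonicity at all speeds and the optimality of straight lines under a speed limit. Under (B1)–(B3), the low-speed mean workload is of exact order $1/v$ for RD and $1/v^2$ for RWP and BM. Our proofs use the independence of the interferers. They do not cover the interacting queues of [1, Section VI], where an interferer falls silent when its own buffer is empty.

## Appendix A. Proof of Lemma V.1

Constants $C$ below do not depend on $v\in[0,1]$ or on $t\ge1$. Let $\mu$ be the intensity measure of the marked points $(x,Y_v)$, and write $\mu(h)=\int h\,d\mu$.

We use the Poisson Poincaré inequality [20, Theorem 18.7]. For a square-integrable functional $Z$, it states that
$$
\operatorname{Var}Z\le\int\mathbb E(\nabla_\zeta Z)^2\,\mu(d\zeta),
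$$
where $\nabla_\zeta Z$ is the change in $Z$ caused by adding the point $\zeta$.

Take the bounded, centered variable $Z(t)=\int_{-t}^0(\bar r_K-r_v^K(u))\,du$. By (4), adding $(x,Y_v)$ changes it by at most
$$
h(x,Y_v)=K\int_{-t}^0\tilde l(|x+Y_v(u)|)\,du.
$$
Thus $\mathbb EZ(t)^2\le\mu(h^2)$. Adding a point changes $Z(t)^2$ by at most $2|Z(t)|h+h^2$. A second application of the inequality gives
$$
\mathbb EZ(t)^4=\big(\mathbb EZ(t)^2\big)^2+\operatorname{Var}\big(Z(t)^2\big)\le9\mu(h^2)^2+2\mu(h^4). \tag{7}
$$

We claim that
$$
\mu(h^p)\le Ct\log^{p-1}(2+t),\qquad p=2,4. \tag{8}
$$

*RD.* Since $|x+ue|\ge|u+x\cdot e|$, we have $h\le2K\int_0^\infty\tilde l(r)\,dr<\infty$. Also $\mu(h)=Ct$. Together these give (8).

*BM and RWP.* Fix $u_1<\dots<u_p$. By translation invariance in $x$, we may replace $Y_v$ by $Y_v-Y_v(u_1)$. We show that, given the motion up to $u_{i-1}$, the conditional mean of $\tilde l(|x+Y_v(u_i)-Y_v(u_1)|)$ is at most $C/(1+w)$, where $w=u_i-u_{i-1}$.

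The function $\tilde l(|\cdot|)$ is at most $1$ and is integrable on the plane. It therefore suffices to bound the conditional density of the increment by $C/w$ when $w$ exceeds a fixed constant. For BM this is immediate.

For RWP, condition on the phase and on all legs begun by time $u_{i-1}$. A rescaled leg has length $v\Delta_p$ and duration $v^2\Delta_p^2/2$. If $w\ge5\Delta_p^2$, the increment contains $n\ge w/(v\Delta_p)^2\ge5$ complete new legs, independent of the rest of it.

A uniform unit vector has characteristic function $J_0(|\cdot|)$, where $J_0$ is the Bessel function. We have $J_0(r)=1-r^2/4+O(r^4)$ near zero, $|J_0(r)|<1$ for $r>0$, and $J_0(r)=O(r^{-1/2})$ at infinity. Hence $|J_0(r)|\le(1+cr^2)^{-1/4}$ for some $c>0$. By Fourier inversion, a sum of $n\ge5$ such vectors has density at most $C/n$. The increment therefore has density at most $C/(nv^2\Delta_p^2)\le C/w$.

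Successive conditioning now gives
$$
\mathbb E\int_{\mathbb R^2}\prod_{i=1}^p\tilde l(|x+Y_v(u_i)|)\,dx\le C\prod_{i=2}^p\frac1{1+u_i-u_{i-1}}.
$$
Integrating over the times proves (8).

By (7) and (8), $\mathbb EZ(t)^4\le Ct^2\log^3(2+t)$. Choose $\theta>1$ with $\eta=\bar r_K-a\theta>0$, and put $T_j=\theta^jT$. For $T_j\le t\le T_{j+1}$,
$$
at-\int_{-t}^0r_v^K(u)\,du\le Z(T_j)-\eta T_j.
$$
Since $(z-y)^+\le z^4/y^3$ for $y>0$, the expectation in the lemma is at most
$$
\sum_{j\ge0}\frac{\mathbb EZ(T_j)^4}{(\eta T_j)^3}\le C\sum_{j\ge0}\frac{\log^3(2+T_j)}{T_j}.
$$
This tends to zero as $T\to\infty$. ∎

## Appendix B. Proof of Proposition VI.1

The SINR is $1/(1+I)$. We may therefore prescribe the rate as $s=\rho(I)$, by setting $\varphi(0)=0$ and $\varphi(y)=\rho((1/y-1)^+)$ for $y>0$. If $\rho\ge0$ is nonincreasing, then $\varphi$ is nondecreasing.

In all three examples $\rho\ge1/2$, so each arrival is cleared within two slots. Hence
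$$
W_\infty=A(-1)\,(1-V(-1))^+. \tag{9}
$$

*Cases (a) and (b).* Let $N$ be a large multiple of $2\pi$. In case (a), take
$$
l(r)=(1-\cos r)\mathbf 1\{r\le N\},\qquad\rho(u)=\max\{\tfrac12,\ \tfrac32-\tfrac u2\},\qquad R=\tfrac\pi2.
$$
In case (b), take
$$
l(r)=(N-r)^+,\qquad\rho(u)=1+\tfrac12\cos u,\qquad R=N-1.
$$
In both cases, a lone interferer at distance $r$ gives the rate $1+\frac12\cos(r\wedge N)$. With no interferer in range, the rate is $3/2$.

The number of interferers that come within distance $N$ during a slot is Poisson with mean $\Lambda(\pi N^2+2Nv)$. Fix $N$, $v$ and a unit vector $e$. As $\Lambda\to0$, formula (9) gives
$$
\mathbb EW_\infty=\frac\Lambda4M_N(v)+O(\Lambda^2),\qquad
M_N(v)=\int_{\mathbb R^2}\Big(-\int_{-1/2}^{1/2}\cos(|x+vte|\wedge N)\,dt\Big)^+dx. \tag{10}
$$

Use polar coordinates $(r,\theta)$ with axis $e$. For fixed $v$, we have $|x+vte|=r+vt\cos\theta+O(1/r)$. For $r\le N-v/2$, the inner integral is therefore
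$$
\cos r\cdot\frac{\sin(\frac v2\cos\theta)}{\frac v2\cos\theta}+O(1/r).
$$
The error term and the annulus $|r-N|\le v/2$ contribute $O(N)$ to $M_N(v)$, and larger $r$ contributes nothing. The positive and negative parts of $\cos r$ each have mean $1/\pi$ over a period. With $g(x)=|\sin x|/x$, we obtain
$$
\lim_{N\to\infty}\frac{M_N(v)}{N^2}=\frac2\pi\,\kappa(v/2),\qquad\kappa(a)=\int_0^1\frac{g(au)}{\sqrt{1-u^2}}\,du. \tag{11}
$$

We show that $\kappa$ increases somewhere. The function $g$ is Lipschitz and piecewise smooth. Differentiating under the integral and integrating by parts gives
$$
a\kappa'(a)=\int_0^1\frac{g(a)-g(au)}{(1-u^2)^{3/2}}\,du.
$$
At $a=(k+\frac12)\pi$, with $k\ge1$ an integer, this becomes
$$
a^2\kappa'(a)=\int_0^1\frac{1-|\sin au|}{(1-u^2)^{3/2}}\,du-\int_0^1\frac{|\sin au|}{u}\,\frac{1-u}{(1-u^2)^{3/2}}\,du.
$$
On the interval where $\pi/3\le a(1-u)\le2\pi/3$, we have $|\sin au|\le\frac12$ and $1-u^2\le4\pi/(3a)$. The first integral is thus at least $c\sqrt a$ for a constant $c>0$. The second is at most
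$$
\int_0^1\min\{a,1/u\}(1-u)^{-1/2}\,du=O(\log a).
$$
Hence $\kappa'(a)>0$ for large $k$.

Fix such an $a$. Choose $a'>a$ with $a'/a$ rational and $\kappa(a')>\kappa(a)$, and put $v=2a$ and $v'=2a'$. By (11), $M_N(v')>M_N(v)$ for some large $N$. By (10), $\mathbb EW'_\infty>\mathbb EW_\infty$ for all sufficiently small $\Lambda$.

*Case (c).* As in [7], we compare one period of an oscillation with one and a half periods. The trajectory is $(\cos(vt+\Theta),\sin(vt+\Theta))$, with $\Theta$ uniform. Take $l=\mathbf 1_{[0,1/2]}$, $R=1/4$ and $\rho(u)=\frac12+\frac12\mathbf 1\{u=0\}$. Let $v=2\pi$ and $v'=3\pi$.

At angular velocity one, the service process is stationary and $2\pi$-periodic. Its averages $U_1$ over $[-\pi,0]$ and $U_2$ over $[-2\pi,-\pi]$ are therefore exchangeable. Moreover,
$$
V(-1)=\frac{U_1+U_2}2,\qquad V'(-1)=\frac{2U_1+U_2}3=V(-1)+\frac{U_1-U_2}6.
$$
Both services are at most $1$. By (9) and exchangeability,
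$$
\mathbb E(W'_\infty)^2-\mathbb EW_\infty^2=\frac1{72}\,\mathbb E(U_1-U_2)^2.
$$
With positive probability, exactly one orbit meets the disc of radius $1/2$ about the origin, and within $[-2\pi,0]$ it does so only during a subinterval of $(-\pi,0)$. On this event $U_1<U_2$. The second moment of the workload is therefore strictly larger at the higher speed. ∎
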